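\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{The stationary distribution of a retrial system with any number of orbits, constant retrial rates and general service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an ergodic single server retrial system with $N\ge2$ orbits, constant retrial rates and class dependent service times with finite means. For two orbits we reduce the stationary problem to a homogeneous Riemann boundary value problem, prove that its index is zero throughout the ergodicity region, and solve it. For arbitrary $N$ we construct a finite recursion of uniquely solvable Fredholm integral equations with continuous kernels, in at most $N-1$ variables. The recursion gives the stationary generating function exactly if the service times have an exponential moment. Otherwise it gives it as a limit in a discount parameter. Under finite second moments we also obtain a conservation law for the mean orbit sizes, and the mean delay of the symmetrical $N$-orbit system in closed form.
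\end{abstract}

\section{Introduction}
In a retrial system a blocked customer joins an orbit, from which it later tries to seize the server; see \cite{art,fal}. Under the constant retrial policy, a non-empty orbit makes attempts at a rate that does not depend on its size. When each class has its own orbit, the orbit sizes form a random walk in an orthant, with unbounded jumps and with different transition rates on every face.

\subsection{Related work and applications}
Such systems describe random access channels, wireless relays and call centers with a call-back option \cite{amn,dim}. Avrachenkov, Nain and Yechiali \cite{any} solved the model with two orbits and a common exponential service time, by a Riemann--Hilbert problem of index zero.

The closest work is that of Dimitriou \cite{dim}, who allowed general class dependent service times. Its main theorem expresses the generating function for two orbits through a non-homogeneous Riemann problem, following Cohen and Boxma \cite{cb}. For an asymmetrical system the index is computed there only under additional inequalities on the parameters \cite[Lemma 3]{dim}, and the solution involves conformal maps given by a nonlinear singular integral equation. That paper also gives the mean delay for two completely symmetrical orbits, and leaves the case of $N$ orbits open. A related two-orbit model is studied in \cite{dim2}.

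For more orbits, the results known to us concern stability \cite{amns,ams}. For two orbits, when the service time depends only on the class, the exact stability criterion is in \cite{amn}. The survey \cite[Section 6.3]{fay} describes the analytic treatment of walks in three or more dimensions as largely open.

\subsection{Our contribution}
We assume throughout that the system is ergodic and that the service times have finite positive means.
\begin{enumerate}
\item Theorem \ref{th2} solves the two-orbit system with no further assumption. In particular, it removes the hypotheses of \cite[Lemma 3]{dim}. Each boundary generating function is a constant times the exponential of one Cauchy integral, whose density solves a linear Fredholm equation with an explicit kernel.
\item Theorem \ref{thN} treats every $N\ge2$, by a recursion of $2^N-N-1$ Fredholm equations with non-vanishing determinants. If the service times have an exponential moment, the recursion yields the stationary generating function itself. Otherwise one further limit is needed.
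\item Theorem \ref{thD} assumes finite second moments. It gives a conservation law for $N$ orbits, and the mean delay for $N$ symmetrical orbits.
\end{enumerate}

Several ideas are borrowed. The parametrization of the two-orbit kernel is that of \cite{cb,dim}, although we prove all the properties that we need. The passage from a problem on two contours to a Fredholm equation is classical \cite{cfm,gak}. Building a compact kernel from the resolvents of subsystems is a device of many-body scattering theory \cite{sig,wei}. Kutsenko \cite{kut,kut2} obtained factorizations similar to ours for invertible lattice operators with nested defects, and with perpendicular defects in the plane. The additional difficulty here is that the kernel of the stationary problem vanishes on the unit torus. We overcome it with weights that work in the whole ergodicity region. The simplest of them are analogues of the Lyapunov functions used for Jackson networks in \cite{it}.

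Section \ref{model} describes the model, and Section \ref{general} collects some general facts. Sections \ref{two} and \ref{many} treat two and $N$ orbits. Section \ref{delay} concerns mean delays, and Section \ref{num} gives an example. The lemmas are proved in the Appendix.

\section{The model}\label{model}
Customers of class $i\in\cN=\{1,\dots,N\}$ arrive in independent Poisson streams with rates $\lambda_i>0$. A customer who finds the server busy joins the orbit of its class. While non-empty, orbit $i$ makes attempts at rate $\theta_i>0$, and an attempt succeeds if the server is idle.

A customer taken from orbit $i$ has service time $B_i$. A customer who finds the server idle on arrival has service time $B_0$ (this is $B_3$ in \cite{dim}). Class dependent primary service times are covered by taking $B_0$ to be their mixture. Service times are independent, and $B_j$ has Laplace--Stieltjes transform $\beta_j$ and mean $b_j\in(0,\infty)$. Put
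\[
\lambda=\sum_i\lambda_i,\quad \theta=\sum_i\theta_i,\quad \gamma_i=\frac{\theta_i}{\lambda_i},\quad \rho=\sum_{i\in\cN}\lambda_ib_i,\quad y=y(z)=\sum_i\lambda_i(1-z_i).
\]
The vector $\xi_j$ of arrivals during $B_j$ has generating function $\beta_j(y(z))$.

Delete the service periods from the time axis. The orbit sizes then form an irreducible continuous time Markov chain on $\Z_+^N$, with generator $Q$. From $x$ it jumps by $\xi_0$ at rate $\lambda$, and by $\xi_i-e_i$ at rate $\theta_i\one_{\{x_i>0\}}$. Its states after successive events, null jumps included, are the orbit sizes at service completions. The event rate lies in $[\lambda,\lambda+\theta]$, so the two chains are positive recurrent together. We assume that they are, and call the system \emph{ergodic}.

Let $X$ have the stationary law $\pi$ of $Q$, and let $P(z)=\E z^X$, where $z^x=\prod_iz_i^{x_i}$. Let $P_i(z)$ be $P(z)$ with $z_i=0$, and define
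\[
a_i(z)=\theta_i\Big(1-\frac{\beta_i(y)}{z_i}\Big),\qquad K(z)=\lambda(1-\beta_0(y))+\sum_ia_i(z).
\]
Then
\begin{equation}\label{gen}
Qz^x=z^x\Big(-K(z)+\sum_ia_i(z)\one_{\{x_i=0\}}\Big),
\end{equation}
and stationarity gives the functional equation
\begin{equation}\label{fe}
K(z)P(z)=\sum_ia_i(z)P_i(z).
\end{equation}
Multiplied by $z_1\cdots z_N$, this is an identity of power series. It therefore holds wherever these series converge absolutely.

\section{General results}\label{general}
We use two standard facts about the ergodic chain $Q$.
\begin{itemize}
\item[(F1)] If $f,g\ge0$ and $Qf\le-g+C$ for a constant $C$, then $\E g(X)\le C$. This is \cite[Theorem 14.3.7]{mt} for the uniformized chain.
\item[(F2)] If $\sum_{x\ne x'}\pi(x)Q(x,x')|f(x')-f(x)|<\infty$, then $\E\,Qf(X)=0$. This follows by truncating $f$ and using dominated convergence.
\end{itemize}
Let $u_i=\Prob(X_i>0)$, and let $\kappa=\lambda b_0+\sum_i\theta_iu_ib_i$ be the busy time per unit of idle time. By (F2) with $f(x)=x_i$ we have $\theta_iu_i=\lambda_i\kappa$. Hence $\kappa=\lambda b_0+\rho\kappa$, and
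\begin{equation}\label{stab}
\rho<1,\qquad \kappa=\frac{\lambda b_0}{1-\rho},\qquad u_i=\frac{\kappa}{\gamma_i}<1\quad(i\in\cN).
\end{equation}
These are the familiar necessary conditions for stability; cf.\ \cite{amns}. No other inequality between the parameters will be assumed. In particular, we do not need the stronger conditions $\widehat\rho_i:=(\lambda b_0+\sum_j\theta_jb_j)/\gamma_i<1$ proposed in \cite{dim}.

Weighting $\pi$ by the event rate gives the generating function at service completions, which is the object studied in \cite{dim}:
\begin{equation}\label{dep}
\Pi(z)=\frac{(\lambda+\theta)P(z)-\sum_i\theta_iP_i(z)}{\lambda(1+\kappa)}.
\end{equation}
It is therefore enough to find $P$.

\section{The system with two orbits}\label{two}
\subsection{Analysis of the kernel}
Let $N=2$ and $\delta=\lambda_1z_1+\lambda_2z_2=\lambda-y$. For $0\le\delta\le\lambda$ put
\[
\Delta(\delta)=\theta+\lambda(1-\beta_0(\lambda-\delta)),\qquad
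g_i(\delta)=\sqrt{\frac{\lambda_i\theta_i\beta_i(\lambda-\delta)}{\Delta(\delta)}},\quad i=1,2.
\]
For such $\delta$ the kernel is
\begin{equation}\label{ker}
K(z)=\Delta(\delta)\Big(1-\frac{g_1(\delta)^2}{\lambda_1z_1}-\frac{g_2(\delta)^2}{\lambda_2z_2}\Big).
\end{equation}

\begin{lemma}\label{root}
The equation $g_1(\delta)+g_2(\delta)=\sqrt\delta$ has a smallest root $\delta_+\in(0,\lambda]$, and $\delta_+=\lambda$ if and only if $\gamma_1=\gamma_2$. Moreover,
\[
q:=2\sqrt{\delta_+}\,(g_1+g_2)'(\delta_+)<1.
\]
For every real $\phi$, the equation $\delta=|g_1(\delta)+e^{\ii\phi}g_2(\delta)|^2$ has exactly one root $\delta(\phi)$ in $[0,\delta_+]$. This root is continuous in $\phi$.
\end{lemma}

In formulas involving $\phi$, we evaluate $g_i$ at $\delta(\phi)$ and $\beta_j$ at $\lambda-\delta(\phi)$. Define
\begin{equation}\label{zz}
z_1(\phi)=\frac{g_1(g_1+g_2e^{\ii\phi})}{\lambda_1},\qquad
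z_2(\phi)=\frac{g_2(g_2+g_1e^{-\ii\phi})}{\lambda_2},\qquad r_i=z_i(0).
\end{equation}
Then $\lambda_1z_1(\phi)+\lambda_2z_2(\phi)=\delta(\phi)$. By (\ref{ker}), the pair $(z_1(\phi),z_2(\phi))$ is a zero of $K$, except that both coordinates may vanish at $\phi=\pi$. Let $L_i=\{z_i(\phi):0\le\phi\le2\pi\}$.

\begin{lemma}\label{cont}
As periodic functions of $\phi$, the $g_i$, $\beta_j$ and $z_i$ are of class $C^2$, and $z_i'$ never vanishes. The derivatives of $g_i$ and $\beta_j$ vanish at $\phi=0$. The contours $L_1$ and $L_2$ are simple, with $L_1$ traversed counterclockwise and $L_2$ clockwise. For $0<\phi<2\pi$ we have $|z_i(\phi)|<r_i$.
\end{lemma}

Denote the interior of $L_i$ by $L_i^+$. Its real points form the interval $(z_i(\pi),r_i)$. Since $z_1(\pi)z_2(\pi)\le0$, the origin is never interior to both contours. For this reason we do not use the normalization at the origin adopted in \cite{dim}.

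One of the contours may leave the unit disc. The next lemma shows that it encloses no singularity, and it also supplies the signs that determine the index.

\begin{lemma}\label{sign}
Let $r=(r_1,r_2)$. If $\gamma_1=\gamma_2$, then $r=(1,1)$. Otherwise $a_1(r)a_2(r)<0$. In both cases $P(r)<\infty$.
\end{lemma}

\subsection{Solution of the functional equation}
By Lemmas \ref{cont} and \ref{sign}, and since $y(r)\ge0$, we may substitute (\ref{zz}) in (\ref{fe}). Using $z_2/z_1=e^{-\ii\phi}\lambda_1g_2/(\lambda_2g_1)$, we obtain the homogeneous boundary condition
\begin{equation}\label{bvp}
P(z_1(\phi),0)=G(\phi)P(0,z_2(\phi)),\qquad
G(\phi)=-\frac{\lambda_1\theta_1g_2}{\lambda_2\theta_2g_1}\,e^{-\ii\phi}\,\frac{z_1(\phi)-\beta_1}{z_2(\phi)-\beta_2}.
\end{equation}
At $\phi=0$ and $\phi=\pi$ this is understood by continuity.

\begin{lemma}\label{index}
$G$ is a non-vanishing periodic function of class $C^1$, and its index is zero.
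\end{lemma}

Fix a periodic branch of $\log G$, and consider the equation
\begin{equation}\label{fr}
\mu(\psi)+\frac1{2\pi\ii}\int_0^{2\pi}\Big[\frac{z_1'(\phi)}{z_1(\phi)-z_1(\psi)}-\frac{z_2'(\phi)}{z_2(\phi)-z_2(\psi)}\Big]\mu(\phi)\,d\phi=\log G(\psi)
\end{equation}
together with the Cauchy integrals
\begin{equation}\label{cau}
\Gamma_i(z)=\frac1{2\pi\ii}\int_0^{2\pi}\frac{\mu(\phi)z_i'(\phi)}{z_i(\phi)-z}\,d\phi,\qquad i=1,2.
\end{equation}
Suppose that $\mu$ is H\"older continuous with an exponent in $(0,1)$. By the Plemelj--Privalov theorem \cite{gak}, $\Gamma_i$ has boundary values from both sides, with the same exponent. The interior value is the principal value plus $\mu/2$ on $L_1$, and minus $\mu/2$ on the clockwise contour $L_2$. For the exterior values the signs are reversed. Thus, for the interior values, (\ref{fr}) reads
\begin{equation}\label{jump}
\Gamma_1(z_1(\psi))-\Gamma_2(z_2(\psi))=\log G(\psi).
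\end{equation}

\begin{lemma}\label{glue}
(i) Let $h_1,h_2$ be holomorphic in the interiors of $L_1,L_2$, or in their exteriors including $\infty$, and continuous up to the contours. Suppose that $h_1(z_1(\phi))=h_2(z_2(\phi))$, and that this function is locally H\"older on $(0,2\pi)$ with an exponent greater than $1/2$. Then $h_1$ and $h_2$ equal the same constant.

(ii) Equation (\ref{fr}) has a continuous kernel and exactly one continuous periodic solution. The solution is H\"older continuous with every exponent less than $1$.
\end{lemma}

\begin{theorem}\label{th2}
Consider an ergodic system with two orbits and finite mean service times. Let $\mu$ be the solution of (\ref{fr}). Then, for a constant $c\neq0$,
\begin{equation}\label{sol}
P(z,0)=c\,e^{\Gamma_1(z)}\quad(z\in L_1^+),\qquad P(0,z)=c\,e^{\Gamma_2(z)}\quad(z\in L_2^+).
\end{equation}
Both expressions continue analytically to the unit disc, and $c$ is fixed by $P(1,0)=1-u_2$. The functions $P$ and $\Pi$ are then given by (\ref{fe}) and (\ref{dep}).
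\end{theorem}

\begin{proof}
Put $h_1(z)=P(z,0)e^{-\Gamma_1(z)}$ and $h_2(z)=P(0,z)e^{-\Gamma_2(z)}$. By Lemmas \ref{cont} and \ref{sign}, $h_i$ is holomorphic in $L_i^+$ and continuous up to $L_i$. The boundary values agree by (\ref{bvp}) and (\ref{jump}). They are locally H\"older on $(0,2\pi)$ with exponent $3/4$, by Lemma \ref{glue}(ii) and because $|z_i(\phi)|<r_i$ there. Lemma \ref{glue}(i) now gives (\ref{sol}).

The power series $P(z,0)$ and $P(0,z)$ converge on the closed unit disc and provide the continuations. Finally, $P(1,0)=\Prob(X_2=0)=1-u_2>0$.
\end{proof}

If $r_1\ge1$, then simply $c=(1-u_2)e^{-\Gamma_1(1)}$, and similarly if $r_2\ge1$. In every case one may choose a real $\zeta\in L_1^+\cap(-1,1)$ and expand $\exp\Gamma_1\big((w+\zeta)/(1+\zeta w)\big)$ at $w=0$. This series converges for $|w|<1$, and its Abel sum at $w=1$ is $(1-u_2)/c$.

\section{The system with $N$ orbits}\label{many}
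For $N\ge3$, restricting (\ref{fe}) to the zeros of $K$ leaves $N$ unknown functions of several variables. We shall instead factorize the operator in (\ref{fe}), with one factor for each set of orbits. Some statements will use the condition
\begin{equation}\label{light}
\E e^{\epsilon B_j}<\infty\quad\text{for some }\epsilon>0\text{ and all }j=0,\dots,N.
\end{equation}

\subsection{Preliminary analysis}
Identify a Laurent series $\sum_{x\in\Z^N}f(x)z^x$ with its column of coefficients. Multiplication by $K$ or $a_i$ is then a convolution matrix. Let $H_i$ be the diagonal matrix with entries $\one_{\{x_i=0\}}$; on functions, it averages $z_i$ over a circle. Put $H=H_1\cdots H_N$. For $s\ge0$ and $S\subseteq\cN$ define
\[
M_S=s+K-\sum_{i\in S}a_iH_i+\one_{\{S=\cN\}}H.
\]

The matrix $s-M_S$ is the transposed generator of a chain $X^S$ on the whole lattice $\Z^N$. This chain jumps by $\xi_0$ at rate $\lambda$, and by $\xi_i-e_i$ at rate $\theta_i$. The latter jump is suppressed when $i\in S$ and $x_i=0$. In addition, $X^{\cN}$ is killed at rate $1$ at the origin. Let
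\[
R_S(x',x)=\int_0^\infty e^{-st}\,\Prob_x(X^S(t)=x')\,dt,\qquad F_s(z)=\sum_xR_{\cN}(x,0)z^x .
\]

Started at $0$, the chain $X^{\cN}$ is the chain of Section \ref{model}, killed once it has spent an exponential time of mean $1$ at the origin. By the cycle formula for $\pi$, its expected total time at $x$ is $\pi(x)/\pi(0)$. By monotone convergence,
\begin{equation}\label{F0}
F_0(z)=\frac{P(z)}{P(0)},\qquad\text{and the coefficients of $F_s$ increase to those of $F_0$ as }s\downarrow0.
\end{equation}

Write $x_S=(x_i)_{i\in S}$. For a weight $V:\Z^N\to\mathbb R$, let $\cB_{V,S}$ be the space of matrices $A$ with
\[
\|A\|_{V,S}=\sum_{d\in\Z^N}\ \sum_{x_S}\ \sup_{x_{\cN\setminus S}}\ e^{V(x+d)-V(x)}\,|A(x+d,x)|<\infty .
\]
These norms satisfy
\begin{equation}\label{ideal}
\|AA'\|_{V,S\cup U}\le\|A\|_{V,S}\,\|A'\|_{V,U}.
\end{equation}
Indeed, let $m_d(x_S)$ and $m'_d(x_U)$ be the suprema for $A$ and $A'$. The weighted entry of $AA'$ at $(x+k,x)$ is bounded by $\sum_{d+d'=k}m_d(x_S+d'_S)\,m'_{d'}(x_U)$. Summing gives (\ref{ideal}), because the map $x_{S\cup U}\mapsto(x_S+d'_S,x_U)$ is injective.

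In particular, $\cB_V:=\cB_{V,\emptyset}$ is a Banach algebra containing every $\cB_{V,S}$. It acts on the vectors with $\sum_xe^{V(x)}|f(x)|<\infty$. Also $H_i\in\cB_{V,\{i\}}$ and $H\in\cB_{V,\cN}$.

Call $V$ \emph{admissible for $S$} if, for every $U\subseteq S$, the matrices $M_U$ and $R_U$ belong to $\cB_V$ and are inverse to each other.

\begin{lemma}\label{adm}
(i) If $s>0$, then $V=0$ is admissible for $\cN$.

(ii) Let $s=0$, assume (\ref{light}), and fix $j\in\cN$. For $y_0<0$ define $r^{(j)}$ by $r^{(j)}_i=\beta_i(y_0)$ for $i\ne j$ and $y(r^{(j)})=y_0$. If $|y_0|$ is small enough, then $V(x)=\sum_ix_i\log r_i^{(j)}$ is admissible for $\cN\setminus\{j\}$.

(iii) Let $s=0$ and assume (\ref{light}). Put
\[
p_i(x)=\frac{x_i}{\lambda_i}+\frac{\sum_{j\in\cN}b_jx_j}{1-\rho},\qquad
\Psi=\Big(\ell^m+\sum_i(p_i^+)^m\Big)^{1/m}-\Big(\ell^m+\sum_i(p_i^-)^m\Big)^{1/m},
\]
where $p^\pm=\max(\pm p,0)$. For suitable $m$, $\ell$ and $\epsilon'>0$, the weight $V=\epsilon'\Psi$ is admissible for $\cN$.
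\end{lemma}

The matrix $R_\emptyset$ is thus multiplication by $1/(s+K)$. This function is expanded on the unit torus if $s>0$, and on any of the tori $|z_i|=r_i^{(j)}$ if $s=0$.

\subsection{Reduction to Fredholm integral equations}
Order the non-empty sets $U\subseteq\cN$ by the value of $\sum_{i\in U}2^i$, and denote this order by $\prec$. Products over sets are taken in increasing order from left to right. Define $T_{\{i\}}=-R_\emptyset a_iH_i$ and, for $|S|\ge2$,
\begin{equation}\label{rec}
T_S=\Big[\prod_{\emptyset\ne U\subsetneq S}(I+T_U)\Big]^{-1}
\Big[\one_{\{S=\cN\}}R_\emptyset H-\sum T_{U_1}\cdots T_{U_n}\Big].
\end{equation}
The finite sum is over all sequences $U_1\prec\dots\prec U_n$ of non-empty proper subsets of $S$ whose union is $S$.

\begin{lemma}\label{fact}
Let $V$ be admissible for $S\neq\emptyset$. Then $T_S$ is well defined, $T_S\in\cB_{V,S}$ and $T_S=T_SH_{\max S}$. The matrix $I+T_S$ is invertible in $\cB_V$, and
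\begin{equation}\label{prod}
M_S=M_\emptyset\prod_{\emptyset\ne U\subseteq S}(I+T_U).
\end{equation}
The matrices $T_S$ and $(I+T_S)^{-1}$ do not depend on the choice of $V$.
\end{lemma}

We now show that each factor is inverted by a Fredholm equation. If $s>0$, take $V=0$. If $s=0$ and $S\ne\cN$, take the weight of Lemma \ref{adm}(ii) with some $j\notin S$. If $s=0$ and $S=\cN$, take the weight of Lemma \ref{adm}(iii). By Lemma \ref{fact}, the matrix entries found at earlier steps remain valid when the weight is changed. Represent a vector $f$ by the continuous function $\sum_xe^{V(x)}f(x)z^x$ on the unit torus.

The matrices $M_U$ and $R_U$ with $U\subseteq S$ commute with translations of the coordinates outside $S$, and so does $T_S$. Moreover, $V$ is linear when $S\ne\cN$. Hence
\[
t(x_S,d)=e^{V(x+d)-V(x)}\,T_S(x+d,x)
\]
depends on $x$ only through $x_S$. It is absolutely summable by Lemma \ref{fact}. Therefore
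\begin{equation}\label{int}
(T_Sf)(z)=\int t_S(z,\zeta)f(\zeta,z_{\cN\setminus S})\,d\zeta,\qquad
t_S(z,\zeta)=\sum_{x_S,\,d}t(x_S,d)\,z^d\,(z_S/\zeta)^{x_S}.
\end{equation}
Here $d\zeta$ is normalized Haar measure in the variables indexed by $S$, and the kernel $t_S$ is continuous.

Let $k=\max S$. Since $T_S=T_SH_k$, the kernel does not depend on $\zeta_k$. With $\Phi=H_kf$, the equation $(I+T_S)f=g$ is equivalent to
\begin{equation}\label{frN}
\Phi(w)+\int\tau_S(w,\zeta)\Phi(\zeta)\,d\zeta=(H_kg)(w),\qquad f=g-T_S\Phi,
\end{equation}
where $\tau_S$ is the average of $t_S$ over $z_k$. This is a Fredholm equation of the second kind in the $|S|-1$ variables indexed by $S\setminus\{k\}$. The variables $z_{\cN\setminus S}$ are parameters. For $|S|=1$ it is a scalar equation.

Recall Fredholm's theorem for a continuous kernel. The equation is uniquely solvable if and only if
\[
d_S=\sum_{n\ge0}\frac1{n!}\int\det\big[\tau_S(\zeta^a,\zeta^b)\big]_{a,b=1}^n\,d\zeta^1\cdots d\zeta^n
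\]
is non-zero. In that case the inverse is $I$ minus the integral operator with kernel
\begin{equation}\label{res}
\frac1{d_S}\sum_{n\ge0}\frac1{n!}\int\det
\begin{pmatrix}\tau_S(w,\zeta)&\tau_S(w,\zeta^b)\\ \tau_S(\zeta^a,\zeta)&\tau_S(\zeta^a,\zeta^b)\end{pmatrix}_{a,b=1}^n d\zeta^1\cdots d\zeta^n .
\end{equation}
Both series converge faster than geometrically, by Hadamard's inequality.

\begin{theorem}\label{thN}
Consider an ergodic system with $N\ge2$ orbits and finite mean service times. Let $s>0$, or let $s=0$ and assume (\ref{light}). Then the recursion (\ref{rec}) is well defined. For every non-empty $S$, the determinant $d_S$ is non-zero at all values of the parameters on the torus, so that $(I+T_S)^{-1}$ is given by (\ref{frN}) and (\ref{res}). With the factors in decreasing order,
\begin{equation}\label{Fs}
F_s=(I+T_{\cN})^{-1}\cdots(I+T_{\{2\}})^{-1}(I+T_{\{1\}})^{-1}\,\frac1{s+K}.
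\end{equation}
The stationary generating function is obtained as follows.
\begin{enumerate}
\item[(a)] If (\ref{light}) holds, then $P(z)=F_0(z)/F_0(1,\dots,1)$, with $F_0$ given by (\ref{Fs}).
\item[(b)] In all cases, $P(z)=\lim_{s\downarrow0}F_s(z)/F_s(1,\dots,1)$, uniformly on the closed unit polydisc.
\end{enumerate}
The generating function at service completions is then given by (\ref{dep}).
\end{theorem}

\begin{proof}
By Lemma \ref{adm}, Lemma \ref{fact} applies to every $S$, with the weights chosen above. Write $(I+T_S)^{-1}=I-T'$, where $T'=(I+T_S)^{-1}T_S$. By (\ref{ideal}) we have $T'\in\cB_{V,S}$. Also $T'=T'H_k$, and $T'$ commutes with translations outside $S$. Hence $T'$ has the form (\ref{int}) with a continuous kernel.

The relations $T_S-T'=T_ST'=T'T_S$ are then identities between continuous kernels. They hold for each value of $z_{\cN\setminus S}$. Averaging them over $z_k$ shows that (\ref{frN}) is uniquely solvable for each such value, so $d_S\ne0$.

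Inverting (\ref{prod}) for $S=\cN$, and taking the column indexed by $0$, gives (\ref{Fs}). Statements (a) and (b) follow from (\ref{F0}), because the coefficients of $F_0$ are summable.
\end{proof}

There is one integral equation for each of the $2^N-N-1$ sets with at least two elements. For three orbits, for example, one solves three equations on a circle, each with one parameter, and then one equation on the two-dimensional torus.

\section{Explicit expressions for the mean delay}\label{delay}
Suppose that the second moments $b_j^{(2)}=\E B_j^2$ are finite, and put
\[
m_2=\lambda b_0^{(2)}+\kappa\sum_{j\in\cN}\lambda_jb_j^{(2)}.
\]
Let $D_i$ be the mean time that a class $i$ arrival spends in orbit, counted as zero if it is served at once.

\begin{theorem}\label{thD}
For an ergodic system with $N$ orbits and finite second moments of the service times,
\begin{equation}\label{law}
\sum_{i\in\cN}b_i(\gamma_i-\kappa)\,\E X_i=\kappa\sum_{i\in\cN}b_i+\frac{\rho\,m_2}{2(1-\rho)},\qquad
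D_i=\frac{(1+\gamma_i)\E X_i-\kappa}{\lambda_i(1+\kappa)}.
\end{equation}
If $\lambda_i=\lambda/N$, $\theta_i=\theta/N$ and $B_1,\dots,B_N$ have the same law, then, with $\gamma=\theta/\lambda$,
\begin{equation}\label{sym}
D_i=\frac1{\gamma-\kappa}\Big[\frac{N\kappa}{\lambda}+\frac{(1+\gamma)\,m_2}{2(1-\rho)(1+\kappa)}\Big].
\end{equation}
\end{theorem}

\begin{proof}
All sums are over $\cN$. Let
\[
W(x)=\sum_ib_ix_i,\qquad v(x)=\lambda b_0+\sum_j\theta_jb_j\one_{\{x_j>0\}},\qquad
h(x)=\sum_i\frac{b_ix_i^2}{\lambda_i}+\frac{W(x)^2}{1-\rho}.
\]
Then $Qx_i=\lambda_iv-\theta_i\one_{\{x_i>0\}}$ and $QW=(1-\rho)(\kappa-v)$. The terms containing $v$ cancel in $Qh$, leaving
\[
Qh(x)=-2\sum_ib_i(\gamma_i-\kappa)x_i+\lambda\E h(\xi_0)+\sum_j\theta_j\one_{\{x_j>0\}}\E h(\xi_j-e_j).
\]
By (F1) and (\ref{stab}), each $\E X_i$ is finite. Hence (F2) applies to $h$. With $\sigma=\sum_i\lambda_ib_i^2$, we have
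\[
\E h(\xi_j)=b_j\Big(\sum_ib_i+\frac{\sigma}{1-\rho}\Big)+\frac{\rho\,b_j^{(2)}}{1-\rho},\qquad
\E h(\xi_j-e_j)=\E h(\xi_j)+\frac{b_j}{\lambda_j}-\frac{b_j^2}{1-\rho},
\]
for $j\ge0$ and $j\ge1$ respectively. Since $\theta_ju_j=\kappa\lambda_j$, the last two terms of $Qh$ have stationary mean $2\kappa\sum_ib_i+\rho m_2/(1-\rho)$. This proves the first identity.

In real time the server is idle with probability $1/(1+\kappa)$, and given this the orbit vector has law $\pi$. Balancing the crossings of orbit $i$ between sizes $n$ and $n+1$ gives
\[
\lambda_i\Prob(\text{busy, size }n)=\theta_i\Prob(\text{idle, size }n+1).
\]
The mean size of orbit $i$ is therefore $[\E X_i+\gamma_i(\E X_i-u_i)]/(1+\kappa)$, and Little's law gives $D_i$. Under symmetry all the $\E X_i$ are equal, and (\ref{sym}) follows.
\end{proof}

The first identity in (\ref{law}) is an analogue of the pseudo-conservation laws for polling systems \cite{bg}. Its terms are non-negative, so it also bounds every $D_i$ in an asymmetrical system. For $N=2$ and identical $B_0,B_1,B_2$, adding one mean service time to (\ref{sym}) gives the formula of \cite[Section 6]{dim}.

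\section{A numerical example}\label{num}
Let $\lambda=1/2$, and let all service times be Erlang with two phases and mean $1$. Then $\rho=1/2$, $\kappa=1$ and $m_2=3/2$.

First take $N=2$, $\lambda_1=\lambda_2=1/4$, $\theta_1=2$ and $\theta_2=1/2$. This system is ergodic by the criterion $\rho<\min_i\theta_i/(\lambda_i+\theta_i)$ of \cite[Theorem 1]{amn}. Here $\widehat\rho_2=3/2$, so the conditions proposed in \cite{dim} fail. Our three theorems apply, and (\ref{law}) reads $7\,\E X_1+\E X_2=11/4$.

Next take $N$ symmetrical orbits with $\theta_i=1$. The function $h$ above satisfies Foster's criterion, so the system is ergodic. Formula (\ref{sym}) gives $D_i=(14N+3)/(8N-4)$:
\[
\begin{array}{c|cccc}
N&2&3&5&10\\\hline
D_i&2.583&2.250&2.028&1.882
\end{array}
\]
As $N\to\infty$ the delay tends to $7/4$. This is the mean delay of the classical retrial queue in which every customer retries at rate $1$ \cite{fal}.

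\section{Conclusion and future work}
We have solved the two-orbit system for all ergodic parameters and all service times with finite means. For more orbits, under an exponential moment, we have reduced the stationary problem to finitely many uniquely solvable Fredholm equations.

For $N\ge3$ the result is not a closed form, and the number of equations grows exponentially with $N$. For heavy-tailed service times we have not removed the limit in Theorem \ref{thN}(b). It would be useful to remove it, and to relate the zeros of the determinants $d_S$ away from the integration tori to the tails of the orbit sizes.

\section*{Appendix}

\paragraph{Proof of Lemma \ref{root}}
Expand $1/\Delta$ as a geometric series in $\lambda\beta_0/(\lambda+\theta)$. This shows that $g_i^2$ is the Laplace transform, at $\lambda-\delta$, of a positive measure on $[0,\infty)$. Hence $g_i$ is non-decreasing and log-convex, and so convex. It is analytic for $\delta<\lambda$, and of class $C^1$ up to $\lambda$.

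The function $g_1+g_2-\sqrt\delta$ is convex on $[0,\lambda]$ and positive at $0$. By the Cauchy--Schwarz inequality,
\[
g_1(\lambda)+g_2(\lambda)=\frac{\sqrt{\lambda_1\theta_1}+\sqrt{\lambda_2\theta_2}}{\sqrt\theta}\le\sqrt\lambda,
\]
with equality if and only if $\gamma_1=\gamma_2$. If the inequality is strict, the first zero $\delta_+$ is less than $\lambda$. By convexity the derivative there is negative, which means $q<1$.

If $\gamma_1=\gamma_2$, then $g_i(\lambda)=\lambda_i/\sqrt\lambda$ and $2g_i'(\lambda)/g_i(\lambda)=b_i+\lambda b_0/\theta$. By (\ref{stab}),
\[
2\sqrt\lambda\,(g_1+g_2)'(\lambda)=\rho+\lambda^2b_0/\theta=\rho+(1-\rho)u_1<1.
\]
By convexity there is no zero before $\lambda$. Thus $\delta_+=\lambda$ and $q<1$.

Finally, the map $t\mapsto|g_1(t^2)+e^{\ii\phi}g_2(t^2)|$ sends $[0,\sqrt{\delta_+}]$ into itself and has Lipschitz constant at most $q$. Its fixed point is unique and continuous in $\phi$. \qed

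\paragraph{Proof of Lemma \ref{cont}}
Let $\Theta(\delta,\phi)=\delta-|g_1(\delta)+e^{\ii\phi}g_2(\delta)|^2$. At $\delta=\delta(\phi)$,
\[
\partial_\delta\Theta\ge1-2\sqrt\delta\,(g_1+g_2)'(\delta)\ge1-q>0.
\]
The implicit function theorem gives
\[
\delta'(\phi)=-J(\phi)\sin\phi,\qquad J=2g_1g_2/\partial_\delta\Theta>0,
\]
with $J$ continuous. (If $\delta_+=\lambda$, first extend the $g_i$ beyond $\lambda$ as $C^1$ functions.) Thus $\delta(\phi)$ is even and strictly decreasing on $[0,\pi]$, and $\delta'(0)=\delta'(\pi)=0$.

All the functions in the statement are analytic in $\phi$, except possibly at $\phi=0$ when $\delta_+=\lambda$. In that case $y=\lambda-\delta(\phi)$ is of exact order $\phi^2$. By dominated convergence,
\[
y\beta_j''(y)=\E\big[B_j\cdot yB_je^{-yB_j}\big]\to0\qquad(y\downarrow0).
\]
Let $w$ be any of the functions $g_i(\delta)$, $\beta_j(\lambda-\delta)$. Then $w''(\delta(\phi))=o(\phi^{-2})$. It follows that $J'(\phi)=o(1/|\phi|)$ and $\delta''(\phi)\to-J(0)$ as $\phi\to0$. Hence $(w\circ\delta)''=w''\delta'^2+w'\delta''$ has a finite limit at $0$. This proves the $C^2$ property.

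By (\ref{zz}), $|\lambda_iz_i(\phi)|^2=\delta g_i(\delta)^2$, and the right-hand side has positive derivative in $\delta$. So $|z_i|$ decreases strictly on $[0,\pi]$, and $z_i'\ne0$ on $(0,\pi)$. At $\phi=0$ and $\phi=\pi$ we have $|z_i'|=g_1g_2/\lambda_i>0$. Finally, $z_i(-\phi)=\overline{z_i(\phi)}$, and $\operatorname{Im}z_1>0>\operatorname{Im}z_2$ on $(0,\pi)$. The contours are therefore simple, with the stated orientations. \qed

\paragraph{Proof of Lemma \ref{sign}}
We have $\lambda_ir_i=g_i(\delta_+)\sqrt{\delta_+}$. If $\gamma_1=\gamma_2$, this gives $r=(1,1)$.

Otherwise $y=y(r)>0$, and $a_1(r)+a_2(r)=-\lambda(1-\beta_0(y))<0$. Suppose that both $a_i(r)\le0$. Then $r_i\le\beta_i(y)\le1$, and with $\gamma_*=\min_i\gamma_i$,
\begin{align*}
\lambda b_0y\ge\lambda(1-\beta_0(y))&=\sum_i\theta_i\frac{\beta_i(y)-r_i}{r_i}\ge\gamma_*\sum_i\lambda_i(\beta_i(y)-r_i)\\
&=\gamma_*\Big(y-\sum_i\lambda_i(1-\beta_i(y))\Big)\ge\gamma_*(1-\rho)y .
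\end{align*}
This gives $\kappa\ge\gamma_*$, contrary to (\ref{stab}). After relabelling, therefore, $a_1(r)>0>a_2(r)$. In particular $r_2<1$.

By (\ref{ker}), the derivative of $K(tr)$ at $t=1$ is $\Delta(\delta_+)(1-q)>0$. Take $r'=tr$ with $t>1$ close to $1$. Then
\[
K(r')>0,\qquad y(r')>0,\qquad a_1(r')>0>a_2(r'),\qquad r_2'<1.
\]
By (\ref{gen}), the function $f(x)=(r')^x$ satisfies $Qf\le-K(r')f+a_1(r')$. Now (F1) gives $P(r)\le P(r')<\infty$. \qed

\paragraph{Proof of Lemma \ref{index}}
Put $w_i(\phi)=z_i(\phi)-\beta_i$. Then $w_i(-\phi)=\overline{w_i(\phi)}$, and $\operatorname{Im}w_1>0>\operatorname{Im}w_2$ on $(0,\pi)$. Also $w_i(\pi)<0$, because
\[
z_i(\pi)<g_i^2/\lambda_i=\theta_i\beta_i/\Delta<\beta_i.
\]

Let $\gamma_1\ne\gamma_2$. By Lemma \ref{sign}, one of $w_1(0),w_2(0)$ is positive and the other is negative. The winding numbers of $(w_1,w_2)$ about $0$ are accordingly $(1,0)$ or $(0,-1)$. In both cases $w_1/w_2$ has index $1$.

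Let $\gamma_1=\gamma_2$. Then both $w_i$ vanish at $0$, with derivatives $\ii g_1g_2/\lambda_1$ and $-\ii g_1g_2/\lambda_2$. Since they are of class $C^2$, the quotient $w_1/w_2$ is of class $C^1$ and non-zero at $0$. On $(0,2\pi)$ the argument of $w_1$ goes from $\pi/2$ to $3\pi/2$, and that of $w_2$ from $-\pi/2$ to $-3\pi/2$. Again $w_1/w_2$ has index $1$.

The remaining factor of $G$ has index $-1$. \qed

\paragraph{Proof of Lemma \ref{glue}}
(i) By the H\"older condition, the range $\Sigma$ of the common boundary function has zero area. Let $w\notin\Sigma$. By the argument principle, the winding number of the boundary function about $w$ equals the number of $w$-points of $h_1$. It also equals minus the number of $w$-points of $h_2$, since $L_2$ has the opposite orientation. For the exteriors both signs are reversed. In either case both numbers are zero. Thus $h_1$ and $h_2$ take their values in $\Sigma$, and they are constant by the open mapping theorem.

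(ii) The $z_i$ are regular $C^2$ parametrizations of simple contours. Near the diagonal, each fraction in (\ref{fr}) is therefore $1/(\phi-\psi)$ plus a continuous function. Its derivative in $\psi$ is $(\phi-\psi)^{-2}+O(|\phi-\psi|^{-1})$. So the kernel is continuous, and its derivative in $\psi$ is $O(|\phi-\psi|^{-1})$. The integral operator thus maps bounded functions to functions with modulus of continuity $O(t\log(1/t))$. Hence every continuous solution of (\ref{fr}), or of its homogeneous version, is H\"older with every exponent less than $1$.

Let $\mu$ solve the homogeneous equation, and define $\Gamma_i$ by (\ref{cau}). The interior boundary values agree, so by (i) both $\Gamma_i$ equal a constant $c_0$ inside the contours. The exterior boundary values are then $c_0-\mu$ and $c_0+\mu$. Apply (i) to $\Gamma_1$ and $2c_0-\Gamma_2$ in the exteriors. Both $\Gamma_i$ are constant there, and they vanish at infinity. Thus $c_0-\mu=c_0+\mu=0$, and $\mu=0$. The Fredholm alternative completes the proof. \qed

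\paragraph{Proof of Lemma \ref{adm}}
If $M_U\in\cB_V$, then $e^{-tM_U}$ has entries $e^{-st}\Prob_x(X^U(t)=x')$. It suffices to show in addition that its norm decays exponentially in $t$. Its integral $R_U$ is then the inverse of $M_U$ in $\cB_V$.

(i) Clearly $M_U\in\cB_0$. Killing only decreases transition probabilities, so we ignore it. Drive the chains from all initial states by the same Poisson clocks and the same proposed jumps. Suppose that $n$ jumps are proposed in $[0,t]$. For an initial state $x$, let $k_i(x)\in\{1,\dots,n,\infty\}$ be the index of the first suppressed jump of type $i$.

Two initial states with the same vector $(k_i)$ have the same increments. To see this, suppose that their increments agree before step $k$, and that step $k$ has type $i\ge1$. If $k<k_i$, both chains make the jump. If $k=k_i$, both suppress it. If $k>k_i$, their $i$th coordinates were both zero at step $k_i$ and have agreed since, so the chains act alike. Jumps of type $0$ are never suppressed.

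As $x$ varies, the displacement therefore takes at most $(n+1)^N$ values. Consequently,
\[
\sum_d\sup_x\Prob_x(X^U(t)=x+d)\le\E(n+1)^N,
\]
where $n$ is Poisson with mean $(\lambda+\theta)t$. This bound is polynomial in $t$, and the factor $e^{-st}$ gives exponential decay. The argument applies to arbitrary rates and jump laws.

(ii) Write $r=r^{(j)}$. Then $a_i(r)=0$ for $i\ne j$. As $y_0\uparrow0$, we have $r\to(1,\dots,1)$ and
\[
\lambda_j(r_j-\beta_j(y_0))=-y_0+\sum_i\lambda_i(1-\beta_i(y_0))=(1-\rho)|y_0|+o(y_0).
\]
Hence
\[
K(r)=(1-\rho)(\gamma_j-\kappa)|y_0|+o(y_0),
\]
which is positive for small $|y_0|$ by (\ref{stab}). Conjugation by $e^V$ replaces $z$ by $rz=(r_iz_i)_i$. For $j\notin U$, it turns $M_U$ into
\[
K(r)+[K(rz)-K(r)]-\sum_{i\in U}[a_i(rz)-a_i(r)]H_i .
\]
This matrix has the form treated in (i), with exponentially tilted rates and jump laws, and with $s=K(r)>0$.

(iii) Let $Q_U$ be the generator of $X^U$, and let $\omega(x)=\sum_{j\in\cN}b_jx_j/(1-\rho)$. Then $\omega=\sum_i\lambda_ib_ip_i$, so the linear map $x\mapsto p$ is invertible. Ignoring killing, a direct calculation gives
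\begin{equation}\label{drift}
Q_Up_i=-(\gamma_i-\kappa)+\gamma_i\one_{\{i\in U,\ x_i=0\}}.
\end{equation}

\emph{A drift inequality.} Take an integer $m\ge3$, and write $\Psi=n_+-n_-$ for the two terms in its definition. As a function of $p$,
\[
\partial_i\Psi=(p_i^+/n_+)^{m-1}+(p_i^-/n_-)^{m-1}\in[0,1],
\]
and the second derivatives are bounded by $C_m/\ell$.

If $x_i=0$, then $p_i=\omega$ and $\omega^\pm\le\rho\,n_\pm$. In that case $\partial_i\Psi\le\rho^{m-1}$. Outside the finite set $\Lambda=\{x:\max_i|p_i|<\ell\}$, a coordinate with largest $|p_i|$ has $\partial_i\Psi\ge1/(N+1)$. By (\ref{drift}) and Taylor's formula, outside $\Lambda$,
\[
Q_U\Psi\le-\frac{\min_i(\gamma_i-\kappa)}{N+1}+\rho^{m-1}\sum_i\gamma_i+\frac{C_m'}{\ell}.
\]
Choose $m$, and then $\ell$, so that the right-hand side is negative. The function $\Psi$ is Lipschitz, and by (\ref{light}) the jumps have an exponential moment. For small $\epsilon>0$, the function $f=e^{\epsilon\Psi}$ therefore satisfies
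\begin{equation}\label{lyap}
Q_Uf\le-c_1f+C_1\one_\Lambda\qquad(U\subseteq\cN),
\end{equation}
with $c_1>0$. Killing preserves this inequality.

\emph{Removing the finite set.} Every state of every chain $X^U$ is transient. Indeed, if $j\notin U$, then $p_j(X^U(t))\to-\infty$ almost surely, by (\ref{drift}) and the strong law for martingales. If $U=\cN$, then the origin is accessible from every state, and the chain can be killed there.

The expected total time $g(x)$ spent in $\Lambda$ is thus bounded, and $Q_Ug=-\one_\Lambda$. By (\ref{lyap}), $f(X^U)$ is a supermartingale until $\Lambda$ is hit. The probability of hitting $\Lambda$ from $x$ is therefore at most $f(x)/\min_\Lambda f$, so $g\le C_2f$. The function $\tilde f=f+C_1g$ is comparable to $f$ and satisfies $Q_U\tilde f\le-c_2\tilde f$, with $c_2>0$. It follows that
\[
\Prob_x(X^U(t)=x')\le C_3\,e^{-c_2t}f(x)/f(x').
\]

\emph{Decay away from the diagonal.} Bounding the displacement by the total length of all proposed jumps gives
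\[
\Prob_x(X^U(t)=x')\le e^{C_4t-c_3|x'-x|},\qquad c_3>0.
\]
Take the geometric mean of the last two bounds with weights $1-\alpha$ and $\alpha$, where $\alpha>0$ is small. With $V=(1-\alpha)\epsilon\Psi$ we get
\[
e^{V(x')-V(x)}\,\Prob_x(X^U(t)=x')\le C_5\,e^{-c_4t-c_5|x'-x|},\qquad c_4,c_5>0.
\]
This is the required decay. For small $\epsilon$ we also have $M_U\in\cB_V$, by (\ref{light}) and the Lipschitz property of $\Psi$. \qed

\paragraph{Proof of Lemma \ref{fact}}
We use induction on $|S|$. For $S=\{i\}$, the claims follow from (\ref{ideal}) and the identities
\[
T_{\{i\}}=R_\emptyset(M_{\{i\}}-M_\emptyset)H_i,\qquad I+T_{\{i\}}=R_\emptyset M_{\{i\}}.
\]

Let $|S|\ge2$. By induction the inverse in (\ref{rec}) exists. Each term of the second bracket lies in $\cB_{V,S}$ by (\ref{ideal}), and hence so does $T_S$. In every sequence in (\ref{rec}), the last set contains $\max S$. Together with $H=HH_N$, this gives $T_S=T_SH_{\max S}$.

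Expand the product in (\ref{prod}), and group the terms other than $I$ by the union $W$ of their index sets. For $W=\{i\}$ the group is $-R_\emptyset a_iH_i$. For $|W|\ge2$, the terms containing $T_W$ have it as their last factor, and they sum to
\[
\Big[\prod_{\emptyset\ne U\subsetneq W}(I+T_U)\Big]T_W.
\]
The other terms of the group form the sum in (\ref{rec}) for $W$. The whole group thus equals $\one_{\{W=\cN\}}R_\emptyset H$. Adding the groups, we find that the product is $R_\emptyset M_S$, which proves (\ref{prod}).

All the matrices in (\ref{prod}) other than $I+T_S$ are known to be invertible. Hence $I+T_S$ is invertible, with
\[
(I+T_S)^{-1}=R_SM_\emptyset\prod_{\emptyset\ne U\subsetneq S}(I+T_U).
\]
By induction, $T_S$ and $(I+T_S)^{-1}$ are fixed polynomials in the matrices $M_U$ and $R_U$, $U\subseteq S$. All the matrix products converge absolutely, and their entries do not involve $V$. \qed

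\end{document}
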